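# Composing Convex Position Constraints under a Thrust-Norm Limit: A Sharp Dimension-Free Factor of 3/2 and Its Use in Safe Landing

Claude

*Autonomous unpublished manuscript*

## Abstract

A lander with limited thrust may be able to satisfy each safety constraint separately and still be unable to satisfy them together. This article determines how large that gap can be for a double integrator with a 2-norm bound on acceleration and position confined to a closed convex set $K\subseteq\mathbb R^d$. Let $D$ be the least acceleration bound that suffices, from a given state, for each half-space containing $K$ taken separately. We prove that $\frac32D$ suffices for $K$ itself, and that no smaller factor works in all dimensions. We then consider a thrust bound $a$ and a disturbance bound $\gamma<a$. From every state that strictly satisfies the position and speed constraints and has $D<\frac23(a-\gamma)$, a feedback lands without violating the position, speed, or thrust constraints. If $D>a-\gamma$, then safety cannot be guaranteed. We also construct one explicit barrier function whose minimum-intervention control has a closed form and needs no feasibility assumption. With a short enough look-ahead, it enforces the position and thrust constraints for all time from any state with interior position and $D<(a-\gamma)/\sqrt d$. Finally, the factor $9/4$ suffices for every symmetric compact convex input set, whereas no finite factor exists for integrator chains of order three or more, even in $\mathbb R^3$.

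**Keywords:** spacecraft landing, input constraints, control barrier functions, viability, constraint composition

## 1 Introduction

A spacecraft descending to an asteroid must remain in an approach cone, keep the landing site in view, and obey speed limits. It does so with bounded thrusters in a gravity field that is only partly known. Control barrier functions (CBFs) are a standard way to impose such constraints [4]. For one planar constraint, a braking-distance formula identifies the recoverable states, and robust single-constraint CBFs are available for spacecraft [5]. Several constraints are harder because they compete for the same thrust.

Arenas-Uribe, Seigler, and Hoagg [1, 2] treat the landing problem by merging all state and actuator constraints into one soft-minimum CBF, following Rabiee and Hoagg [3]. The resulting control has a closed form. However, its safety guarantee rests on a nondegeneracy assumption in place of a proof that the constraints are compatible, and landing under the filtered control is shown only in simulation. Remark 1 explains why that assumption, in the form used in [1], fails. This leaves a basic question: how much more thrust do the constraints need together than separately?

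Several works address compatibility directly. Breeden and Panagou [6] show that CBFs whose input gradients have pairwise nonnegative inner products are jointly feasible if each is designed for an input ball reduced by the factor $\sqrt d$. For other geometries, they add CBFs iteratively. Invariant sets under input limits have been constructed for boxes [7] and for polyhedral sets [8], with gains that depend on the geometry. Backup CBFs admit feasibility guarantees [9], but their safe sets depend on the backup controller. Joint feasibility of CBF inequalities at a given state is characterized in [10, 11].

Most of these methods cover more general dynamics than we do. To our knowledge, none compares its safe set with the viability kernel [12] by a factor that is uniform over convex sets. The finiteness principles for smooth selection in [13] also pass from a few constraints to all of them, with constants that depend on dimension.

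This article answers the question for a double integrator with a convex position set and a 2-norm thrust bound. Section 3 introduces the thrust $D$ needed by the supporting half-spaces one at a time, which is computed by a scalar maximization. Section 4 contains the main result: thrust $\frac32D$ is enough for all of them together. The factor does not depend on the number of constraints, the angles between them, or the dimension. It is the best factor that holds in all dimensions.

Section 5 adds a bounded disturbance and gives a sufficient condition and a necessary condition for guaranteed landing, which differ by the factor $3/2$. The sufficient condition extends to the position-and-attitude model of [1] when the initial angular velocity is zero and the actuators and landing pose have some margin. Section 6 gives a closed-form optimal safety filter for the position and thrust constraints, at the cost of replacing $3/2$ by $\sqrt d$. Section 7 treats symmetric actuator sets and shows that the composition principle fails at relative degree three and above.

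## 2 Notation

We write $\|\cdot\|$ for the 2-norm and $c_+\triangleq\max\{c,0\}$. Throughout, $K\subseteq\mathbb R^d$ is closed and convex with nonempty interior $\operatorname{int}K$. The nearest point of $K$ to $y$ is $\Pi(y)$, and $\operatorname{dist}(y)\triangleq\|y-\Pi(y)\|$. The support function is $h_K(n)\triangleq\sup_{y\in K}n^\top y$. We use the standard facts that $\Pi$ is 1-Lipschitz and

$$\operatorname{dist}(y)=\sup_{\|n\|=1}\big(n^\top y-h_K(n)\big)_+. \tag{1}$$

Controls are measurable, and bounds on them hold almost everywhere. A dot denotes differentiation in $t$.

## 3 Problem Formulation

### 3.1 Equations of Motion

Consider

$$\dot r(t)=v(t),\qquad \dot v(t)=u(t)+w(t), \tag{2}$$

with state $x=(r,v)\in\mathbb R^{2d}$ and initial condition $x_0=(r_0,v_0)$. We call (2) with $w=0$ the *nominal system*.

The translational model of [1] has this form with $d=3$ and $u=RF/m$, where $R$ is the attitude, $F$ is the body-frame force, and $m$ is the mass. There, $w$ is the sum of the gravitational, Coriolis, and centrifugal accelerations in the asteroid frame. Let $a>0$ be the available control acceleration, which we call thrust.

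**Assumption 1.** The disturbance $w$ is measurable, and $\|w(t)\|\le\gamma<a$.

We use neither a model of $w$ nor a bound on its derivative.

### 3.2 Soft-Landing Problem

Let $r_{\rm f}\in K$ be the landing position, let $r_{\rm a},v_{\rm a}>0$ be tolerances, and let $v_{\rm m}>0$ be the speed limit. The objectives are:

- **(O1)** At some time, $\|r-r_{\rm f}\|\le r_{\rm a}$ and $\|v\|\le v_{\rm a}$.
- **(O2)** For all $t\ge0$, $r(t)\in K$ and $\|v(t)\|\le v_{\rm m}$.
- **(O3)** For all $t\ge0$, $\|u(t)\|\le a$.

A *feedback* is a function of $(t,x)$ that is bounded in norm by $a$, measurable in $t$, and locally Lipschitz in $x$ uniformly on bounded time intervals.

**Remark 1.** The composite CBF of [1] is a function $h(\chi,\mu)$ of the force-and-torque vector $\mu$ and the remaining states $\chi$. Assumption 2 of [1] requires $\partial h/\partial\mu\ne0$ on the whole boundary of $\{h\ge0\}$. The actuator polytope is bounded, so $h\to-\infty$ as $\|\mu\|\to\infty$, uniformly in $\chi$. Hence, $h^*(\chi)\triangleq\max_\mu h(\chi,\mu)$ is continuous.

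Follow a path from a state with $h^*\ge0$ to a state with $h^*<0$. For the linear gains in [1], a fast descent along the cone axis is of the second kind. At the last point with $h^*\ge0$, a maximizing $\mu$ gives a boundary point where $\partial h/\partial\mu=0$. The articles [2, 3] assume the condition on only part of the boundary, and this argument does not refute that version.

### 3.3 Separate and Joint Thrust Requirements

Let $W(x_0)\in[0,\infty]$ be the infimum of $\operatorname{ess\,sup}\|u\|$ over the controls that keep the nominal position in $K$ for all $t\ge0$. This is the joint thrust requirement. Also, define

$$D(x)\triangleq\sup_{s>0}\frac{2\operatorname{dist}(r+sv)}{s^2}. \tag{3}$$

Our first result identifies $D$ as the separate thrust requirement.

**Proposition 1.** Let $r_0\in K$ and $\alpha\ge0$. The following are equivalent:

- (a) $D(x_0)\le\alpha$.
- (b) For each closed half-space containing $K$, some control with $\|u\|\le\alpha$ keeps the nominal position in that half-space.
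- (c) For each unit vector $n$ with $h_K(n)<\infty$, $\ (n^\top v_0)_+^2\le2\alpha\,(h_K(n)-n^\top r_0)$.

*Proof.* The control $u=-\alpha n$ minimizes $n^\top r$ at every time. Thus, (b) holds if and only if $n^\top(r_0+sv_0)-h_K(n)\le\alpha s^2/2$ for all unit $n$ and all $s>0$. Maximizing over $s$ gives (c). Maximizing over $n$ and using (1) gives (a). ∎

In particular, $D\le W$. Condition (c) is the usual braking-distance barrier, imposed for every supporting half-space.

The facets alone are not enough, as a wedge like that in [6] shows. For $K=\{y\in\mathbb R^2:|y_2|\le-\eta y_1\}$, $r_0=(-1,0)$, and $v_0=(1,0)$, each facet needs thrust at most $\eta/2$, but $W(x_0)\ge1/2$. Formula (3) accounts for all supporting half-spaces without listing them.

**Example 1.** Let $K$ be a glideslope cone with apex at the origin and half-angle $\theta_{\rm gs}\le\pi/2$. If $y$ makes the angle $\phi$ with the axis, then $\operatorname{dist}(y)=\|y\|\sin\min\{(\phi-\theta_{\rm gs})_+,\pi/2\}$. Thus, $D$ is the supremum of an elementary function of one variable.

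## 4 Composition of Convex Constraints

This section proves that $W\le\frac32D$. For each time weight, we average the projected coasting path $s\mapsto\Pi(r_0+sv_0)$ to obtain a safe trajectory with small weighted energy. A separation argument then converts these energy bounds into a bound on peak thrust.

### 4.1 Weighted Braking Maneuvers

Let $q:[0,\infty)\to(0,\infty)$ be continuous with $I\triangleq\int_0^\infty dt/q<\infty$. For scalar or vector functions $Y$ and $Z$, define

$$\langle Y,Z\rangle\triangleq\int_0^\infty\frac{\ddot Y^\top\ddot Z}{q}\,dt.$$

For $\tau>0$, define

$$M(\tau)\triangleq\int_0^\tau q\,dt,\qquad \bar t(\tau)\triangleq\frac1{M(\tau)}\int_0^\tau tq\,dt,\qquad S(\tau)\triangleq\int_0^\tau(t-\bar t(\tau))^2q\,dt,$$

$$A(\tau)\triangleq\int_0^\tau(\tau-t)q\,dt,\qquad z(\tau)\triangleq\frac1{A(\tau)}\int_0^\tau t(\tau-t)q\,dt.$$

In this section, a prime denotes differentiation in $\tau$. Note that $A=M(\tau-\bar t)$, $A'=M$, $S'=q(\tau)(\tau-\bar t)^2>0$, and $0<z<\tau$. As $\tau\to0$,

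$$A\sim q(0)\tau^2/2,\qquad S\sim q(0)\tau^3/12. \tag{4}$$

Next, define the scalar maneuvers $X_\tau$ and $H_\tau$ by

$$\ddot X_\tau(t)=-\frac{q(t)(\tau-t)}{A(\tau)},\qquad \ddot H_\tau(t)=\frac{q(t)(\bar t(\tau)-t)}{S(\tau)},\qquad 0\le t\le\tau,$$

with zero acceleration for $t>\tau$. The initial conditions are $\dot X_\tau(0)=1$ and $X_\tau(0)=H_\tau(0)=\dot H_\tau(0)=0$. We first show that $X_\tau$ is a braking maneuver and that it is a superposition of the rest-to-rest maneuvers $H_\sigma$.

**Proposition 2.** The maneuvers have the following properties:

- (a) $0\le\dot X_\tau\le1$, and $\dot H_\tau>0$ on $(0,\tau)$. For $t\ge\tau$, $X_\tau(t)=z(\tau)$ and $H_\tau(t)=1$.
- (b) For each $t>0$, the function $\tau\mapsto H_\tau(t)$ is continuous and nonincreasing.
- (c) $z'=MS/A^2>0$, and $X_T(t)=\int_0^Tz'(\tau)H_\tau(t)\,d\tau$ for all $T>0$.
- (d) If $\sigma\le\tau$, then $\langle H_\sigma,H_\tau\rangle=1/S(\tau)$.

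*Proof.* The definitions give

$$\int_0^\tau\ddot X_\tau\,dt=-1,\quad \int_0^\tau t\ddot X_\tau\,dt=-z(\tau),\quad \int_0^\tau\ddot H_\tau\,dt=0,\quad \int_0^\tau t\ddot H_\tau\,dt=-1. \tag{5}$$

Also, $\ddot X_\tau\le0$, and $\ddot H_\tau$ is first positive and then negative on $(0,\tau)$. These facts imply (a).

To prove (b), note that continuity follows by integrating the formula for $\ddot H_\tau$ twice. Let $\sigma<\tau$ and $G\triangleq H_\sigma-H_\tau$. By (a), $G\ge0$ on $[\sigma,\infty)$, $G(\sigma)>0$, and $\dot G(\sigma)<0$. Since $G(0)=\dot G(0)=0$, the function $\dot G$ starts at zero, takes a positive value, and is negative at $\sigma$.

On $[0,\sigma]$, $\ddot G/q$ is affine, so $\ddot G$ must be first positive and then negative. Thus, $G$ first increases and then decreases on $[0,\sigma]$. Its endpoint values are nonnegative, so $G\ge0$.

To prove (c), note that $\tau\mapsto\ddot X_\tau(t)$ is locally Lipschitz, and for $t<\tau$,

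$$\frac{\partial\ddot X_\tau(t)}{\partial\tau}=\frac{q(t)M}{A^2}\Big(\tau-t-\frac AM\Big)=\frac{MS}{A^2}\ddot H_\tau(t).$$

Hence, $X_T-X_\sigma=\int_\sigma^T(MS/A^2)H_\tau\,d\tau$. Evaluating at $t\ge T$ gives the formula for $z'$. Since $0\le X_\sigma\le\sigma$, letting $\sigma\to0$ completes (c).

To prove (d), use (5) in $\langle H_\sigma,H_\tau\rangle=S(\tau)^{-1}\int_0^\sigma(\bar t(\tau)-t)\ddot H_\sigma\,dt$. ∎

The constant $3/2$ comes from the following Hardy-type inequality, which holds for every weight.

**Proposition 3.** Let $U(\tau)\triangleq\langle X_\tau,X_\tau\rangle$. Then $U(\tau)\to0$ as $\tau\to\infty$, and

$$\int_0^\infty\frac{z^3z'}{S}\,d\tau\le\frac94I. \tag{6}$$

*Proof.* We have

$$A^2U=\int_0^\tau(\tau-t)^2q\,dt=A(\tau-z)=S+\frac{A^2}{M}. \tag{7}$$

Thus, $U\le\tau/A\le2/M(\tau/2)$. The Cauchy–Schwarz inequality gives $M(\tau)\ge\tau^2/I$, so $U\to0$.

The integral in (7) has derivative $2A$. It follows that $U'=-2MS/A^3=-2z'/A$. In addition, $(1/A)'=-z'/S$. Therefore,

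$$\Big(\frac{z^3}{A}+\frac32z^2U\Big)'=3zUz'-\frac{z^3z'}{S}.$$

The expression in parentheses is nonnegative, and (4) implies that it tends to zero as $\tau\to0$. Hence, for all $T>0$,

$$\int_0^T\frac{z^3z'}S\,d\tau\le3\int_0^TzUz'\,d\tau. \tag{8}$$

Next, for $s>0$, let $f_s(t)\triangleq3t(2s-t)_+/(4s^3)$. This is a probability density on $[0,\infty)$ with mean $s$. By (7) and the Cauchy–Schwarz inequality,

$$AU=\tau-z\le\int_0^\infty(\tau-t)_+f_z\,dt\le A\sqrt U\Big(\int_0^\infty\frac{f_z^2}q\,dt\Big)^{1/2}.$$

Thus, $U(\tau)\le\int_0^\infty f_{z(\tau)}^2/q\,dt$. For each $t>0$, the substitution $y=t/(2s)$ gives

$$3\int_0^\infty sf_s(t)^2\,ds=27\int_0^1y(1-y)^2\,dy=\frac94.$$

Insert the bound on $U$ into (8), change variables to $s=z(\tau)$, and exchange the order of integration. This yields (6). ∎

### 4.2 Safe Trajectories with Small Weighted Energy

We now let each maneuver $H_\tau$ carry out one increment of the projected coasting path.

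**Proposition 4.** Let $r_0\in\operatorname{int}K$, $D(x_0)\le\alpha<\infty$, and $\eta>0$. For every weight $q$ as above, the nominal system has a trajectory $y$ from $x_0$ with bounded control such that $y(t)\in K$ and $\|\dot y(t)\|\le\|v_0\|$ for all $t\ge0$, and

$$\langle y,y\rangle^{1/2}\le\tfrac32\alpha\sqrt I+\eta.$$

*Proof.* Set $z(0)=0$, and define

$$P(\tau)\triangleq\Pi(r_0+z(\tau)v_0),\qquad E(\tau)\triangleq r_0+z(\tau)v_0-P(\tau).$$

These functions are absolutely continuous on bounded intervals, $\|P'\|\le\|v_0\|z'$, and $\|E\|\le\alpha z^2/2$. Since $r_0\in\operatorname{int}K$, $E$ vanishes near $\tau=0$. For $T>0$, let

$$y(t)\triangleq r_0+\int_0^TH_\tau(t)P'(\tau)\,d\tau. \tag{9}$$

By Proposition 2(c), $y=r_0+X_Tv_0-Y$, where $Y\triangleq\int_0^TH_\tau E'(\tau)\,d\tau$. Since $E'$ is bounded on $[0,T]$ and vanishes near zero, $\ddot Y$ is bounded and $Y(0)=\dot Y(0)=0$. Thus, $y$ starts from $x_0$ and has bounded acceleration.

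To verify the position constraint, fix $t>0$ and integrate (9) by parts:

$$y(t)=H_T(t)P(T)+\int_0^TP(\tau)\,d_\tau\big(-H_\tau(t)\big).$$

By Proposition 2(a) and (b), the weights are nonnegative and have total mass one. Since $K$ is closed and convex, $y(t)\in K$.

To verify the speed bound, let $t_1<t_2$. Proposition 2(a) and (c) imply

$$\|y(t_2)-y(t_1)\|\le\|v_0\|\big(X_T(t_2)-X_T(t_1)\big)\le\|v_0\|(t_2-t_1).$$

Finally, Proposition 2(d), $S'>0$, and integration by parts give

$$\begin{aligned}\langle Y,Y\rangle&=\int_0^T\frac{2E^\top E'}S\,d\tau=\frac{\|E(T)\|^2}{S(T)}+\int_0^T\|E\|^2\frac{S'}{S^2}\,d\tau\\&\le\frac{\alpha^2}4\Big(\frac{z(T)^4}{S(T)}+\int_0^Tz^4\frac{S'}{S^2}\,d\tau\Big)=\alpha^2\int_0^T\frac{z^3z'}S\,d\tau.\end{aligned}$$

The last step uses $z^4/S\to0$ as $\tau\to0$, which follows from (4). By (6) and the triangle inequality, $\langle y,y\rangle^{1/2}\le\frac32\alpha\sqrt I+\|v_0\|\sqrt{U(T)}$. It remains to choose $T$ large. ∎

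### 4.3 The Sharp Factor

We can now prove the main result.

**Theorem 1.** For the nominal system, the following hold:

- (a) Let $r_0\in K$ and $D(x_0)<\infty$. There is a control with $\|u\|\le\frac32D(x_0)$ such that $r(t)\in K$ and $\|v(t)\|\le\|v_0\|$ for all $t\ge0$. In particular,
$$D(x_0)\le W(x_0)\le\tfrac32D(x_0).$$
- (b) For every $c<\frac32$, there are a dimension $d$, an orthant $K\subset\mathbb R^d$, and a state $x_0$ with $r_0\in\operatorname{int}K$ such that $W(x_0)>cD(x_0)$.

*Proof.* To prove (a), let $c_0\triangleq\frac32D(x_0)$. First assume that $r_0\in\operatorname{int}K$, and fix $T_0>0$. Let $\mathcal C\subset L^2([0,T_0];\mathbb R^d)$ be the set of controls for which $r\in K$ and $\|v\|\le\|v_0\|$ on $[0,T_0]$. This set is closed and convex, and it is nonempty by Proposition 4. The set $\mathcal B\triangleq\{u:\|u(t)\|\le c_0\text{ a.e.}\}$ is convex and weakly compact.

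Suppose that $\mathcal B\cap\mathcal C=\emptyset$. Strict separation gives $\lambda\in L^2$ such that

$$\inf_{u\in\mathcal C}\int_0^{T_0}\lambda^\top u\,dt>c_0\Lambda,\qquad \Lambda\triangleq\int_0^{T_0}\|\lambda\|\,dt. \tag{10}$$

Let $\eta>0$. Approximate $\|\lambda\|$, in $L^1$ and almost everywhere, by continuous nonnegative functions. By dominated convergence, one of these functions $p$ satisfies

$$\int_0^{T_0}p\,dt\le\Lambda+\eta,\qquad \int_0^{T_0}\frac{\|\lambda\|^2}{p+\eta}\,dt\le\Lambda+\eta.$$

Let $q\triangleq1/(p+\eta)$ on $[0,T_0]$, and extend $q$ continuously and positively so that $\int_{T_0}^\infty dt/q\le\eta$. Then $I\le\Lambda+(2+T_0)\eta$. Proposition 4 and the Cauchy–Schwarz inequality give $u\in\mathcal C$ such that

$$\int_0^{T_0}\lambda^\top u\,dt\le\sqrt{\Lambda+\eta}\,\Big(c_0\sqrt{\Lambda+(2+T_0)\eta}+\eta\Big).$$

Letting $\eta\to0$ contradicts (10). Hence, $\mathcal B\cap\mathcal C\neq\emptyset$.

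Now let $r_0\in K$. For each positive integer $j$, apply this conclusion with $T_0=j$ and with $K$ replaced by its closed $1/j$-neighborhood. The replacement does not increase $D$. The resulting controls, extended by zero, are bounded by $c_0$, so a subsequence converges weak-* in $L^\infty([0,\infty);\mathbb R^d)$. Positions and velocities converge pointwise along this subsequence. Thus, the limit control satisfies (a).

To prove (b), let $K=\{y:y_i\le0\text{ for all }i\}$. For $i=1,\dots,d$, define $\nu_i>0$ and $s_i\in(i-1,i)$ by

$$\nu_i^2\triangleq\int_{i-1}^i3s\,ds=3\big(i-\tfrac12\big),\qquad s_i\triangleq\nu_i^{-2}\int_{i-1}^i3s^2\,ds.$$

Let $v_0$ and $r_0$ have entries $\nu_i$ and $-s_i\nu_i$, respectively. Jensen's inequality on each interval gives

$$\operatorname{dist}(r_0+tv_0)^2=\sum_{i=1}^d\nu_i^2(t-s_i)_+^2\le\int_0^\infty3s(t-s)_+^2\,ds=\frac{t^4}4.$$

Thus, $D(x_0)\le1$.

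If $u$ keeps $r$ in $K$, then the $i$th constraint at time $2s_i$ implies $s_i\nu_i\le\int_0^{2s_i}(2s_i-t)|u_i|\,dt$. Since $\int_0^{2s}(2s-t)^2(1+t)\,dt=\frac43s^3(s+2)$, the Cauchy–Schwarz inequality gives

$$\int_0^{2d}\frac{u_i^2}{1+t}\,dt\ge\frac{3\nu_i^2}{4s_i(s_i+2)}\ge\frac94\cdot\frac{i-\frac12}{i(i+2)}.$$

Summing over $i$ yields

$$W(x_0)^2\ge\frac{9}{4\log(1+2d)}\sum_{i=1}^d\frac{i-\frac12}{i(i+2)},$$

and the right-hand side tends to $9/4$ as $d\to\infty$. ∎

## 5 Guaranteed Landing with Bounded Uncertainty

### 5.1 Position Control

Theorem 1 reduces the landing problem, up to the factor $3/2$, to a comparison between $D(x_0)$ and the net thrust $a-\gamma$.

**Theorem 2.** Consider (2), where $r_0\in\operatorname{int}K$ and $\|v_0\|<v_{\rm m}$.

- (a) If $D(x_0)<\frac23(a-\gamma)$, then one feedback achieves (O1)–(O3) for every $w$ that satisfies Assumption 1.
- (b) If $D(x_0)>a-\gamma$, then there is a constant $w$ with $\|w\|=\gamma$ for which no control achieves both (O2) and (O3).
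- (c) No constant larger than $\frac23$ makes (a) true for all $d$, $K$, and $v_{\rm m}$.

*Proof.* To prove (a), choose $\eta\in(0,1)$ such that $\eta\|r_{\rm f}-r_0\|<r_{\rm a}$ and

$$a_{\rm r}\triangleq\frac{3D(x_0)}{2(1-\eta)}+\eta<a-\gamma.$$

Let $K'\triangleq\eta r_0+(1-\eta)K$. If the ball of radius $\rho$ about $r_0$ lies in $K$, then the $\eta\rho$-neighborhood of $K'$ lies in $K$. Rescaling $s$ in (3) shows that replacing $K$ by $K'$ multiplies $D(x_0)$ by $1/(1-\eta)$.

Let $y$ be the trajectory given by Theorem 1 for $K'$. Let $\theta(0)=0$ and $\dot\theta(t)=(1-\eta t/v_{\rm m})_+$. Then $y\circ\theta$ starts from $x_0$, stays in $K'$, and stops at time $v_{\rm m}/\eta$. Its speed is at most $\|v_0\|$, and its acceleration is at most $a_{\rm r}$.

From the stopping point, move slowly along a straight segment to $\eta r_0+(1-\eta)r_{\rm f}\in K'$, and remain there. This gives a reference $r_{\rm r}$ in $K'$ with $\|\ddot r_{\rm r}\|\le a_{\rm r}$ and $\sup\|\dot r_{\rm r}\|<v_{\rm m}$.

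We track the reference with a standard boundary-layer sliding control [14]. Let $e\triangleq r-r_{\rm r}$, $\sigma\triangleq e+\dot e$, and

$$u=\ddot r_{\rm r}-(a-a_{\rm r})\frac{\sigma}{\max\{\|\sigma\|,\varepsilon\}},\qquad 0<4\varepsilon<a-a_{\rm r}-\gamma. \tag{11}$$

Then $\|u\|\le a$ and $e(0)=\sigma(0)=0$. As long as $\|\sigma\|\le2\varepsilon$, the equation $\dot e=-e+\sigma$ gives $\|\dot e\|\le4\varepsilon$. If also $\|\sigma\|\ge\varepsilon$, then

$$\frac{d}{dt}\|\sigma\|\le-(a-a_{\rm r})+\gamma+4\varepsilon<0.$$

Hence, $\|\sigma\|\le\varepsilon$, $\|e\|\le\varepsilon$, and $\|\dot e\|\le2\varepsilon$ for all $t\ge0$. For small $\varepsilon$, this implies (O1) and (O2).

To prove (b), use (1) and (3) to find a unit vector $n$ and a time $s$ such that $n^\top(r_0+sv_0)-h_K(n)>(a-\gamma)s^2/2$. If $w=\gamma n$ and $\|u\|\le a$, then $n^\top r(s)>h_K(n)$.

To prove (c), let $c>\frac23$. Scale the state in Theorem 1(b) so that $D(x_0)<c(a-\gamma)$ and $W(x_0)>a-\gamma$, and take $v_{\rm m}>\|v_0\|$. For any feedback $k$, solve $\ddot r=(1-\gamma/a)k(t,x)$ from $x_0$. This trajectory leaves $K$, because its acceleration is at most $a-\gamma$. It is also the closed-loop solution for the admissible disturbance $w(t)=-(\gamma/a)k(t,x(t))$. ∎

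Since $D(r,cv)=c^2D(r,v)$ for $c>0$, Theorem 2 can be read in terms of speed. If $r_0\in\operatorname{int}K$ and (O2) and (O3) can be guaranteed from $(r_0,v_0)$ under Assumption 1, then safe landing is guaranteed from $(r_0,0.81v_0)$.

### 5.2 Position and Attitude Control

In [1], the attitude satisfies $\dot R=R[\omega]_\times$ and $J\dot\omega+C(R,\omega)=T_{\rm c}$. Here, $[\omega]_\times$ is the cross-product matrix, $J$ is the inertia, and $T_{\rm c}$ is the control torque. The function $C$ is known and smooth, and $\|C(R,0)\|\le\|J\|\|\omega_{\rm A}\|^2$, where $\omega_{\rm A}$ is the angular velocity of the asteroid.

The position must stay in a glideslope cone with apex $r_{\rm c}$. The boresight constraint bounds the angle between $r-r_{\rm c}$ and the third column of $R$ by $\theta_{\rm b}\le\pi/2$. The speed and angular speed have position-dependent limits, which never fall below the positive landing tolerances. Landing also requires $R$ to be near a target $R_{\rm f}$ and $\omega$ to be near zero.

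For fixed $R$, the boresight constraint is a convex constraint on $r$. This observation gives the following result, which is proved in Appendix A.

**Corollary 1.** Consider the model of [1] with $R(0)=R_0$ and $\omega(0)=0$. Assume that:

- (i) The actuators can produce every $(F,T_{\rm c})$ with $\|F\|\le ma$ and $\|T_{\rm c}\|\le\bar T$, where $\bar T>\|J\|\|\omega_{\rm A}\|^2$.
- (ii) The pose $(r_{\rm f},R_{\rm f})$ strictly satisfies the glideslope and boresight constraints.
- (iii) The set $K$, which need not contain $r_{\rm f}$, and the number $v_{\rm m}$ are chosen so that all state constraints hold when $r\in K$, $\|v\|\le v_{\rm m}$, $R=R_0$, and $\omega=0$.
- (iv) $\|w\|\le\gamma<a$ when $\|v\|\le v_{\rm m}$ and $r$ lies in a fixed open set containing the convex hull of $K\cup\{r_{\rm f}\}$.

If $r_0\in\operatorname{int}K$, $\|v_0\|<v_{\rm m}$, and $D(x_0)<\frac23(a-\gamma)$, then one control law lands the spacecraft and satisfies all state and actuator constraints for all $t\ge0$, for every such $w$.

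## 6 Closed-Form Optimal Control with Guaranteed Feasibility

The control in Section 5 follows a planned trajectory. This section gives a safety filter that can be applied to any desired feedback and needs no plan. It enforces the position and thrust constraints, but not the speed limit.

### 6.1 Composite Barrier Function

The construction rests on a geometric fact. The non-interference condition that is assumed in [6] holds automatically for the normals met along a coasting path.

**Proposition 5.** Let $r\in K$ and $v\in\mathbb R^d$. For each $t>0$ with $r+tv\notin K$, let $n(t)\triangleq\nabla\operatorname{dist}(r+tv)$. Then any two of these unit vectors have a positive inner product. Moreover, $\|\int n\,d\pi\|\ge1/\sqrt d$ for every probability measure $\pi$ on these times.

*Proof.* Let $t_1<t_2$ be such times. Write $r+t_iv=p_i+\delta_in_i$, where $p_i=\Pi(r+t_iv)$, $n_i=n(t_i)$, and $\delta_i>0$. The inequality $n_1^\top(r-p_1)\le0$ gives $n_1^\top v\ge\delta_1/t_1>0$. The inequality $n_1^\top(p_2-p_1)\le0$ then gives

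$$\delta_2n_1^\top n_2\ge\delta_1+(t_2-t_1)n_1^\top v>0.$$

Next, let $\Sigma\triangleq\int nn^\top d\pi$, which has trace one. Since $0<n(t)^\top n(s)\le1$,

$$\Big\|\int n\,d\pi\Big\|^2\ge\iint\big(n(t)^\top n(s)\big)^2\,d\pi(t)\,d\pi(s)=\operatorname{tr}\Sigma^2\ge\frac1d.\qquad∎$$

Let $\alpha\triangleq(a-\gamma)/\sqrt d$. Choose a look-ahead $\varepsilon>0$ and a threshold $\beta\in(0,1)$, and define

$$g(x,s)\triangleq\frac{2\operatorname{dist}(r+(s+\varepsilon)v)}{\alpha s^2},\qquad \Omega_\varepsilon\triangleq\Big\{x:r\in\operatorname{int}K,\ \sup_{s>0}g(x,s)<1\Big\}.$$

On $\Omega_\varepsilon$, consider the barrier function

$$V(x)\triangleq\int_0^\infty\Theta(g(x,s))\,ds,\qquad \Theta(c)\triangleq\frac{(c-\beta)_+^2}{1-c}\quad(c<1). \tag{12}$$

This is a barrier of reciprocal type [4], so safety corresponds to $V$ remaining finite. As with backup CBFs [9], it is evaluated along a predicted path. Also, define

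$$L(x)\triangleq\int_0^\infty\frac{2g\,\Theta'(g)}s\,ds,\qquad N(x)\triangleq\int_0^\infty\frac{2(s+\varepsilon)\Theta'(g)}{\alpha s^2}\,\nabla\operatorname{dist}(r+(s+\varepsilon)v)\,ds,$$

where the integrands are zero when $g\le\beta$.

**Proposition 6.** The set $\Omega_\varepsilon$ is open. On this set, $V$ is continuously differentiable, $L$ and $N$ are locally Lipschitz, and

$$\dot V=L+N^\top(u+w),\qquad 0\le L\le(a-\gamma)\|N\|. \tag{13}$$

In addition, $N\neq0$ wherever $V>0$.

*Proof.* Let $x\in\Omega_\varepsilon$, and let $\rho(r)$ be the smaller of $1$ and the distance from $r$ to the complement of $K$. Letting $s\to0$ in $g<1$ shows that $r+\varepsilon v\in K$.

If the ray $r+tv$ stays in $K$, then $g\equiv0$. Otherwise, it leaves $K$ at a time $\varepsilon+\delta$ with $\delta\ge0$. Let $n$ be an outer unit normal at the exit point. Then $k\triangleq n^\top v\ge\rho(r)/(\varepsilon+\delta)$, and $k(s-\delta)\le\alpha s^2/2$ for all $s>0$. Taking $s=k/\alpha$ gives

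$$\delta(\varepsilon+\delta)\ge\frac{\rho(r)}{2\alpha}. \tag{14}$$

Thus, $g(x,s)=0$ on an interval $(0,\delta]$ whose length has a positive lower bound in terms of $\rho(r)$. Since $r+(\varepsilon+\delta/2)v\in\operatorname{int}K$, $g$ vanishes on $(0,\delta/2]$ for all nearby states as well. If $g\equiv0$, this holds with any $\delta>0$. Moreover, $g\le2(s+\varepsilon)\|v\|/(\alpha s^2)$.

Hence, near $x$, all integrands are supported in one compact subinterval of $(0,\infty)$, and $\Omega_\varepsilon$ is open. The regularity claims follow because $\Theta'$ is locally Lipschitz and $\nabla\operatorname{dist}$ is locally Lipschitz outside $K$.

Where $g>0$, differentiation along (2) gives

$$\dot g=\frac{\partial g}{\partial s}+\frac{2g}s+\frac{2(s+\varepsilon)}{\alpha s^2}\nabla\operatorname{dist}(r+(s+\varepsilon)v)^\top(u+w).$$

Multiply by $\Theta'(g)$ and integrate in $s$. The first term integrates to zero, which gives the formula for $\dot V$.

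Finally, let $B\triangleq\int_0^\infty2(s+\varepsilon)\Theta'(g)/(\alpha s^2)\,ds$. Since $g<1$, we have $0\le L\le\alpha B$. Proposition 5 gives $\|N\|\ge B/\sqrt d$. These bounds imply the inequality in (13). The last claim holds because $B>0$ whenever $V>0$. ∎

### 6.2 Minimum-Intervention Control

Let $u_{\rm d}$ be a desired feedback, and let $\kappa>0$. Consider the problem

$$\min_{\|u\|\le a}\|u-u_{\rm d}\|^2\quad\text{subject to}\quad b(x,u)\triangleq L+N^\top u+\gamma\|N\|\le\kappa. \tag{15}$$

If $N=0$, then let $u_*\triangleq u_{\rm d}$. Otherwise, let

$$\hat n\triangleq\frac N{\|N\|},\qquad \xi\triangleq\min\Big\{\hat n^\top u_{\rm d},\ \frac{\kappa-L}{\|N\|}-\gamma\Big\},$$

$$u_*\triangleq\xi\hat n+\operatorname{sat}_{\sqrt{a^2-\min\{\xi,0\}^2}}\big(u_{\rm d}-\hat n\hat n^\top u_{\rm d}\big), \tag{16}$$

where $\operatorname{sat}_c$ is the projection onto the centered ball of radius $c$. Evaluating (16) requires only projections onto $K$ and the one-dimensional integrals $L$ and $N$.

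**Theorem 3.** Consider (2) under Assumption 1.

- (a) For all $x\in\Omega_\varepsilon$, problem (15) is feasible, and $u_*$ is its unique solution. Moreover, $u_*$ is locally Lipschitz in $x$.
- (b) Let $x_0\in\Omega_\varepsilon$ and $u=u_*$. The solution exists and is unique on $[0,\infty)$. For all $t\ge0$, $x(t)\in\Omega_\varepsilon$, $r(t)\in\operatorname{int}K$, and $\|u(t)\|\le a$.
- (c) As $\varepsilon\downarrow0$, the sets $\Omega_\varepsilon$ increase to $\{x:r\in\operatorname{int}K,\ D(x)<(a-\gamma)/\sqrt d\}$.

*Proof.* To prove (a), first let $N=0$. Then $L=0$ by (13), so the barrier constraint is inactive nearby and $u_*=u_{\rm d}$ there.

Now let $N\ne0$. The constraint reads $\hat n^\top u\le c$, where $c\triangleq(\kappa-L)/\|N\|-\gamma$. By (13), $c>-a$, so $-a\hat n$ is feasible. If $\hat n^\top u_{\rm d}\le c$, then (16) returns $u_{\rm d}$.

Otherwise, the minimizer lies on the plane $\hat n^\top u=c$. It is therefore the projection of $u_{\rm d}$ onto the disc in that plane with center $c\hat n$ and radius $\sqrt{a^2-c^2}$. For $c<0$, this is (16). For $c\ge0$, the transverse part of $u_{\rm d}$ already has norm at most $\sqrt{a^2-c^2}$, so (16) is again correct.

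Near a point with $\hat n^\top u_{\rm d}<c$, we have $u_*=u_{\rm d}$. Near any other point with $N\neq0$, $\xi$ stays away from $-a$, so every operation in (16) is locally Lipschitz.

To prove (b), let $[0,t_{\rm m})$ be the maximal interval of existence in $\Omega_\varepsilon$, and suppose that $t_{\rm m}<\infty$. The acceleration is bounded, so $x(t)$ has a limit as $t\to t_{\rm m}$. Since $\dot V\le b(x,u_*)\le\kappa$, the function $V$ is bounded on $[0,t_{\rm m})$.

The function $\rho$ is concave on $K$, and $r+\varepsilon v\in K$. Hence, $\frac{d}{dt}\rho(r)\ge-\rho(r)/\varepsilon$ almost everywhere, and $\rho(r(t))\ge e^{-t_{\rm m}/\varepsilon}\rho(r_0)$. By (14) and the boundedness of $v$, the functions $g(x(t),\cdot)$ have a common Lipschitz constant $\ell$. If one of them takes the value $1-\eta$, then

$$V(x(t))\ge\int_0^\infty\Theta(1-\eta-\ell s)\,ds,$$

and the right-hand side diverges as $\eta\to0$. Therefore, $\sup_sg(x(t),s)$ stays bounded away from $1$. The limit of $x(t)$ lies in $\Omega_\varepsilon$, which contradicts maximality.

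To prove (c), note that $\operatorname{dist}(r+tv)$ is nondecreasing in $t\ge0$ when $r\in K$. Thus, the sets increase as $\varepsilon$ decreases, and $D<\alpha$ on each of them. Conversely, let $r\in\operatorname{int}K$ and $D(x)<\alpha$, and choose $s_0>0$ with $r+s_0v\in K$. For $\varepsilon<s_0$,

$$\sup_sg(x,s)\le\frac{D(x)}\alpha\Big(\frac{s_0}{s_0-\varepsilon}\Big)^2,$$

which is less than $1$ for small $\varepsilon$. ∎

For $d=3$, suppose that $r\in\operatorname{int}K$ and that the position and thrust constraints can be guaranteed from $(r,v)$ under Assumption 1. Then $D(r,v)\le a-\gamma$, so $\Omega_\varepsilon$ contains $(r,0.75v)$ for small $\varepsilon$.

The filter keeps the state in a sublevel set of $D$, which is more than Theorem 1 requires. For that stronger task, the factor $\sqrt d$ cannot be reduced. Appendix A contains the proof.

**Proposition 7.** Let $K$ be an orthant in $\mathbb R^d$, let $\alpha>0$, and let $0<c<\sqrt d$. There is a state with $r_0\in\operatorname{int}K$ and $D(x_0)<\alpha$ from which no control with $\|u\|\le c\alpha$ keeps the nominal system in $\{D\le\alpha\}$.

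## 7 Other Actuator Sets and Higher Relative Degree

The actuator sets in the examples of [1] are symmetric polytopes rather than balls. A universal factor also exists in that case, and it does not depend on the number of facets. Both results of this section are proved in Appendix B.

**Proposition 8.** Let $\mathcal A\subset\mathbb R^d$ be compact and convex with $\mathcal A=-\mathcal A$, and let $r_0\in K$. Assume that, for each closed half-space containing $K$, some control with values in $\mathcal A$ keeps the nominal position in that half-space. Then some control with values in $\frac94\mathcal A$ keeps the nominal position in $K$.

The method of [1, 3] places an integrator before the input, which raises the relative degree of a position constraint to three. If the bound is imposed on the input of such a chain, then there is no analogue of Theorem 1.

**Proposition 9.** Let $k\ge3$ and $c>0$, and consider $r^{(k)}=u$ in $\mathbb R^3$. There are an intersection $K$ of two half-spaces and an initial condition with $r(0)\in\operatorname{int}K$ such that:

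- (a) For each closed half-space containing $K$, some control with $\|u\|\le1$ keeps $r$ in that half-space.
- (b) No control with $\|u\|\le c$ keeps $r$ in $K$.

## 8 Conclusions

For a double integrator with a convex position set and a 2-norm thrust bound, enforcing all supporting half-spaces together costs at most 50% more thrust than enforcing them separately. No smaller margin works in every dimension. Under a bounded disturbance, this gives an explicit landing test that is necessary and sufficient up to the factor $3/2$. The same quantity $D$ leads to a single-constraint safety filter whose feasibility and global existence are proved rather than assumed.

Some limitations remain. The best factor in a fixed dimension $d\ge2$ lies in $(1,\frac32]$ by Proposition 7 and Theorem 1, but we have not determined it. The control in Theorem 1 is obtained by separation and is not given by a formula. The necessary condition in Theorem 2 concerns all bounded disturbances, so it can be pessimistic when much of the gravity field is known. Finally, Corollary 1 is only a sufficient condition, and the filter in Theorem 3 does not by itself guarantee landing.

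## Appendix A: Proofs of Corollary 1 and Proposition 7

*Proof of Corollary 1.* Hold $R=R_0$ during the braking phase of the reference in the proof of Theorem 2(a). The required torque is admissible by (i). The reference stops at a point $r_1\in\operatorname{int}K$. By (iii), the pose $(r_1,R_0)$ strictly satisfies both cone constraints.

The segment from $r_1$ to $r_{\rm f}$ lies in the interior of the glideslope cone, so it avoids $r_{\rm c}$. Along this segment, choose a smooth family of rotations $Q$ that starts at the identity and takes the direction of $r_1-r_{\rm c}$ to the direction of $r-r_{\rm c}$. The attitude $QR_0$ has a constant boresight angle.

At $r_{\rm f}$, the attitudes with boresight angle less than $\theta_{\rm b}$ form an open set. It is connected because it is a circle bundle over a spherical cap. By (ii), a smooth path in this set leads to $R_{\rm f}$.

Traverse each of these two paths from rest to rest, and then hold the final pose. If the motion is slow enough, then the speed is below $\min\{v_{\rm a},v_{\rm m}\}$, the angular speed is below its landing tolerance, the acceleration is at most $a_{\rm r}$, and the torque is below $\bar T$.

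The attitude equations contain neither $r$ nor $w$, so the reference torque reproduces the reference attitude exactly. Apply $F=mR^\top u$, where $u$ is given by (11). The reference has positive clearance in $K$ during braking. Afterward, it follows a compact path on which all state constraints are strict.

For small $\varepsilon$, the bounds $\|e\|\le\varepsilon$ and $\|\dot e\|\le2\varepsilon$ therefore imply landing and all state constraints. They also keep the state strictly inside the region in (iv), so they hold for all time by continuation. ∎

*Proof of Proposition 7.* Take $K=\{y:y_i\le0\text{ for all }i\}$ and, by scaling, $\alpha=1$. Suppose that the claim is false. The function $D$ is lower semicontinuous and, for this $K$, positively homogeneous in $x$. By taking a weak-* limit of controls, we see that every state with $r_0\in\operatorname{int}K$ and $D(x_0)=1$ also has a control with $\|u\|\le c$ that maintains $D\le1$.

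Fix $\eta\in(0,1)$, and set $t_0=0$. We choose $s_j$, $\nu_j$, and $t_j$ successively for $j=1,\dots,d$. First, take $s_j>t_{j-1}$ so large that $\sum_{i<j}\nu_i^2(t-s_i)^2\le\eta^2t^4/4$ for all $t\ge s_j$. Next, let $\nu_j>0$ be the largest number such that

$$\sum_{i\le j}\nu_i^2(t-s_i)_+^2\le t^4/4\quad\text{for all }t\ge0.$$

Equality holds at some $t_j>s_j$.

Let $v_0$ and $r_0$ have entries $\nu_j$ and $-s_j\nu_j$. Then $D(x_0)=1$. The unit vector $n_j\triangleq\nabla\operatorname{dist}(r_0+t_jv_0)$ has nonnegative entries, and its $j$th entry is at least $\sqrt{1-\eta^2}$. Also, $n_j^\top(r_0+t_jv_0)=t_j^2/2$.

For $0<h<t_1$, the condition $D(x(h))\le1$ gives $n_j^\top\big(r(h)+(t_j-h)v(h)\big)\le(t_j-h)^2/2$. Equivalently,

$$\int_0^h(t_j-t)\big(n_j^\top u(t)+1\big)\,dt\le0.$$

Divide by $t_jh$, sum over $j$, and let $h\to0$. This gives $d\le c\|\sum_jn_j\|$. As $\eta\to0$, the norm tends to $\sqrt d$, which contradicts $c<\sqrt d$. ∎

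## Appendix B: Proofs of Propositions 8 and 9

*Proof of Proposition 8.* The positions reachable at time $s$ form the compact convex set $r_0+sv_0+\frac{s^2}2\mathcal A$. This set meets $K$, since otherwise a separating half-space would contradict the hypothesis. Thus, there is a measurable function $\zeta:(0,\infty)\to\mathcal A$, for example the minimum-norm choice, such that

$$p(s)\triangleq r_0+sv_0+\tfrac12s^2\zeta(s)\in K.$$

Let $(s_1,s_2,s_3)=(\frac25,1,8)$ and $(c_1,c_2,c_3)=(\frac53,-\frac{38}{21},\frac17)$. Then $\psi(s)\triangleq\sum_ic_i(s_i-s)_+$ is the nonnegative tent function on $[\frac25,8]$ with peak $\psi(1)=1$. Direct integration gives

$$I_1\triangleq\int_0^\infty\frac{\psi}{s}\,ds=\tfrac87\log8-\tfrac23\log\tfrac52>1.765,$$

$$I_2\triangleq\int_0^\infty\frac\psi{s^2}\,ds=\tfrac53\log\tfrac52-\tfrac17\log8<1.231.$$

Let $\ell\triangleq I_2/I_1$. For $t>0$, the average

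$$y(t)\triangleq\frac1{I_2}\int_0^\infty p(\ell ts)\frac{\psi(s)}{s^2}\,ds=r_0+tv_0+\frac1{2I_2}\sum_{i=1}^3c_i\int_0^\infty(\ell s_it-\sigma)_+\,\zeta(\sigma)\,d\sigma$$

lies in $K$. It starts from $x_0$, and

$$\ddot y(t)=\frac{I_2}{2I_1^2}\sum_{i=1}^3c_is_i^2\,\zeta(\ell s_it).$$

The absolute values of the coefficients sum to $\frac{589}{105}I_2/I_1^2<2.22<\frac94$. Since $\mathcal A$ is symmetric and convex, $\ddot y(t)\in\frac94\mathcal A$. ∎

*Proof of Proposition 9.* Let $\delta\triangleq2^{-k}/k!$, $\eta\in(0,1)$, $t_1\triangleq1$, and $t_2\triangleq1+\eta$. Define

$$K\triangleq\{y:\eta y_1\le y_3\le-\eta y_2\},\qquad p_i(t)\triangleq\delta\Big(1-\frac{4(t-t_i)^2}{\eta^2}\Big),\quad i=1,2.$$

Since $k\ge3$, we can choose the initial condition so that the uncontrolled trajectory is $p\triangleq(p_1/\eta,\ p_2/\eta,\ 0)$. Then $p(0)\in\operatorname{int}K$.

To prove (a), note that $p_1+p_2\le0$ at all times. Thus, replacing the third entry of $p$ by $(p_1)_+-(p_2)_+$ gives a point of $K$. This correction is at most $\delta$ in magnitude, and it vanishes for $t\le\frac12$. Hence, $\operatorname{dist}(p(t))\le t^k/k!$. The constant control $u=-n$ therefore keeps $r$ in any half-space that contains $K$ and has outer unit normal $n$.

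To prove (b), let $\|u\|\le c$ and $e\triangleq r-p$. On $[0,2]$, we have $\|e\|\le2c$ and $\|\dot e\|\le2c$. If $r(t_1)$ and $r(t_2)$ lie in $K$, then

$$e_3(t_1)\ge\delta-2c\eta,\qquad e_3(t_2)\le-\delta+2c\eta.$$

However, $|e_3(t_1)-e_3(t_2)|\le2c\eta$. These inequalities imply $\delta\le3c\eta$, which is false for small $\eta$. ∎
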